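# Nested Variance Reduction for Non-convex Problems Using Graduated Optimization: The Optimal Cost of Following the Smoothing Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated optimization minimizes a nonconvex function by following the minimizers of its Gaussian smoothings as the smoothing shrinks. Its standard guarantees assume that the smoothed functions are strongly convex on large balls and that their minimizers move slowly. This paper removes both assumptions. We require only a Lipschitz gradient and a smoothed Hessian that is uniformly positive definite *on the path of minimizers itself*. For a fixed condition number, a single-loop algorithm with nested variance reduction reaches the end of any such path in $\mathbb R^d$, to accuracy $\varepsilon$, with $\tilde O(\sqrt d\log(1/\varepsilon))$ gradient evaluations in total. This count includes all the work of smoothing. We prove a matching lower bound, up to logarithmic factors, for all randomized algorithms, even if they use derivatives of every order and polynomially many parallel queries. The upper bound rests on a dimension-free stability theorem for Gaussian smoothing under random perturbations.

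## 1 Introduction

Many learning tasks lead to a problem of the form
$$\min_{w\in\mathbb R^d}F(w)=h(w)+f(w),\tag{1}$$
where $h$ is a convex regularizer and $f$ is a nonconvex loss with many local minima. The graduated optimization algorithm (GOA) [3, 4] replaces $F$ by $F_\delta(w)=\mathbf E F(w+\delta u)$, with $u$ random. It starts from a large $\delta$ and follows the minimizer of $F_\delta$ while $\delta$ is repeatedly multiplied by a shrink factor $c<1$.

Mobahi and Fisher [5] bound the objective at the end of this path, but they take for granted that the smoothing can be computed and the path traced. Hazan, Levy and Shalev-Shwartz [2] give an algorithm with complexity $\tilde O(1/\varepsilon^2)$, allowing noisy gradients, for $\sigma$-nice functions. For these functions each $F_\delta$ is strongly convex on a ball that also contains the minimizer of $F_{\delta/2}$.

Chen, Zhou and Zhang [1] observe that $c=1/2$ can lose the global optimum. They introduce $(a,c,\sigma)$-nice functions and apply SVRG [9] to the smoothing variable. Their $O(1/\varepsilon)$ bound counts stages, each of which uses an exact smoothed gradient. They ask whether the analysis extends beyond nice functions, and whether second-order or other methods are faster.

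Later work treats variants of niceness [6], convergence of single-loop methods to stationary points [7], and smoothing of the Gibbs density under tail assumptions [8]. To our knowledge, the oracle complexity under the classical hypothesis of continuation methods, a nondegenerate Hessian along the path, has not been determined.

Under this hypothesis convexity is guaranteed only within distance about $\delta$ of the path, and the path can move at speed $\sqrt d$. About $\sqrt d$ stages are therefore used to halve $\delta$. A sampled gradient has noise of norm about $\delta\sqrt d$, so keeping the iterate in the convex region by averaging takes about $d$ samples per stage. The direct approach thus costs $d^{3/2}$ per halving. We show that the true cost is $\sqrt d$, up to logarithms.

**Main Contributions.** Let $\kappa$ be the ratio of the smoothness constant to the least curvature on the path.

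- The algorithm NSVRG-GOA follows every nondegenerate path with $\tilde O(\kappa^5\sqrt d\log(1/\varepsilon))$ evaluations of $\nabla F$ (Theorem 3.3).
- The iterates do not have to stay in the convex region. Random errors can be $d^{1/4}$ times larger than its radius and still leave the Hessian almost unchanged (Theorem 3.2).
- For constant $\kappa$, every algorithm making $N$ local queries needs $\Omega(\sqrt{d/\log N}\,\log(1/\varepsilon))$ adaptive rounds (Theorem 4.1). Higher derivatives and parallelism therefore save at most logarithmic factors.

The estimator combines known devices: nested snapshots [10], arranged in a binary tree [11], and batch sizes proportional to distance travelled, which also appear in [12]. Hessian stability of Gaussian convolutions on small Euclidean balls is used in [14]. The closest precedent for Theorem 3.2 is the stochastic central path of Cohen, Lee and Song [13], which tolerates large random errors for the separable barrier of a linear program. The lower bound uses a hidden random path, as in Aldous [15].

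Section 2 gives the definitions. Section 3 presents the algorithm and its analysis, and Section 4 the lower bound. Section 5 treats finite sums, and Section 6 lists open questions. The appendices prove the supporting results.

## 2 Setting and Definitions

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $X$ let $\|X\|_4=(\operatorname{tr}X^4)^{1/4}$, so that $\|X\|\le\|X\|_4\le\|X\|_F$. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tilde O$ hides powers of logarithms of $\kappa$, $d$, $\log(1/\varepsilon)$ and the inverse failure probability.

### 2.1 Gaussian smoothing

We assume that $F$ is *$L$-smooth*, meaning that $\nabla F$ is $L$-Lipschitz, and that $\nabla F$ can be evaluated exactly. A point $w$ is *$\varepsilon$-accurate* if $F(w)\le\inf F+\varepsilon$.

We use the Gaussian kernel of [4, 5], whereas [1, 2] average over a ball:
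$$F_\delta(w)=\mathbf E F(w+\delta u),\qquad u\sim N(0,I_d).$$
When $h$ is quadratic, smoothing only $f$, as in [1], changes $F_\delta$ by a constant. Each $F_\delta$ is $L$-smooth, and for $\delta,\delta'\ge0$,
$$|F_\delta-F|\le Ld\delta^2/2,\qquad \|\nabla F_\delta-\nabla F_{\delta'}\|\le L\sqrt d\,|\delta-\delta'|.\tag{2}$$

**Lemma 2.1.** *Let $L=1$, $\delta>0$ and $A_i=\partial_i\nabla^2F_\delta(w)$. For every vector $v$ and symmetric matrix $S$:*

(a) $\|\sum_i v_iA_i\|_F\le\|v\|/\delta$ *and* $\|\sum_{ij}S_{ij}\partial_{ij}\nabla F_\delta(w)\|\le\|S\|_F/\delta$;

(b) $\|\sum_{ij}S_{ij}\partial_{ij}\nabla^2F_\delta(w)\|_F\le2\|S\|_F/\delta^2$;

(c) $\|\sum_{ij}S_{ij}A_iA_j\|_F\le\|S\|_F/\delta^2$.

In particular, for general $L$, the Hessian of $F_\delta$ is $(L/\delta)$-Lipschitz.

### 2.2 $\sigma$-regular paths

**Definition 1.** A *$\sigma$-regular path* of $F$ is a continuous curve $(w^*_\delta)_{0<\delta\le\delta_0}$ such that
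$$\nabla F_\delta(w^*_\delta)=0,\qquad\nabla^2F_\delta(w^*_\delta)\succeq\sigma I,$$
where $\sigma>0$. Its condition number is $\kappa=L/\sigma\geq 1$.

The implicit function theorem and (2) give
$$\|w^*_\delta-w^*_{\delta'}\|\le\kappa\sqrt d\,|\delta-\delta'|.\tag{3}$$
So the path has an endpoint $w_*=\lim_{\delta\to0}w^*_\delta$, and $\nabla F(w_*)=0$. By (2), $w_*$ is a global minimizer of $F$ whenever $w^*_\delta$ globally minimizes $F_\delta$ for arbitrarily small $\delta$.

The starting point $w_0$ must satisfy one of two conditions.

- **(W)** Warm start: $\|w_0-w^*_{\delta_0}\|\le\delta_0/(4\kappa)$.
- **(C)** Convex start: $F_{\delta_0}$ is $\sigma$-strongly convex on $\mathbb R^d$, and $\|\nabla F(w_0)\|\le L\sqrt d\,\delta_0$.

Further smoothing preserves strong convexity, so the inequality in (C) can always be met by enlarging $\delta_0$.

**Remark 2.2.** With the Gaussian kernel, $(a,c,\sigma)$-niceness [1] asks for two things. The function $F_{a\delta}$ must be $\sigma$-strongly convex within distance at least $1.5\delta$ of its minimizer, and the minimizer of $F_{ca\delta}$ must lie within $c\delta$ of that point. If these minimizers are unique and bounded, they form a $\sigma$-regular path.

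Conversely, by Lemma 2.1(a) and (3), a regular path of global minimizers satisfies the $(3\kappa,c,\sigma/2)$-niceness conditions with $c=1-1/(6\kappa^2\sqrt d)$. Regular paths are thus what the definition of [1] describes once $c$ may approach $1$.

No fixed $c$ suffices. Consider the shifted Rastrigin function
$$F(w)=\sum_i\big[\tfrac12(w_i-1)^2-4\cos w_i\big],$$
which has at least $2^d$ local minima. Every coordinate of the global minimizer of $F_\delta$ equals the root $t_\delta\in(0,1)$ of $t+4e^{-\delta^2/2}\sin t=1$. This path is $1$-regular, with $\kappa=5$. However, $F_1$ has negative curvature within distance $\pi$ of its minimizer. Niceness would therefore force $\sqrt d\,|t_1-t_c|\le3$, which fails for any fixed $c<1$ when $d$ is large.

## 3 Graduated Optimization Algorithm with Nested SVRG

### 3.1 NSVRG-GOA

Given an accuracy $\varepsilon>0$ and a failure probability $p\in(0,1)$, set
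$$c=1-\frac1{16\kappa^3\sqrt d},\qquad G=\log\Big(e+3\kappa\delta_0\sqrt{Ld/\varepsilon}\Big),\qquad K_0=\lceil\kappa\log(32\kappa^3\sqrt d)\rceil,$$
$$K=K_0+\lceil16\kappa^3\sqrt d\,G\rceil,\qquad\Lambda=\log(40K^2/p),\qquad\beta=C_0\kappa^4\Lambda^4,$$
where $C_0$ is a sufficiently large absolute constant. The smoothing schedule is $\delta_k=c^{\max\{k-K_0,0\}}\delta_0$. Let $m$ be the largest power of two not exceeding $\kappa^3\sqrt d$, and let $m_k=\gcd(k,m)$.

> **Algorithm 1: NSVRG-GOA.** For $k=0,\dots,K-1$:
>
> 1. If $m_k=m$, set $(\tilde w,\tilde\delta,\tilde g)=(w_k,0,\nabla F(w_k))$. Otherwise set $(\tilde w,\tilde\delta,\tilde g)=(w_j,\delta_j,v_j)$ with $j=k-m_k$.
> 2. Set $\rho_k=\|w_k-\tilde w\|+\sqrt d\,|\delta_k-\tilde\delta|$ and $b_k=1+\lfloor\beta\rho_k/\delta_k\rfloor$.
> 3. Draw fresh independent $u_1,\dots,u_{b_k}\sim N(0,I)$ and set
> $$v_k=\tilde g+\frac1{b_k}\sum_i\big[\nabla F(w_k+\delta_ku_i)-\nabla F(\tilde w+\tilde\delta u_i)\big].$$
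> 4. Set $w_{k+1}=w_k-v_k/L$.
>
> **Output:** $w_K$.

Let $D_k$ be the average in Step 3 minus its conditional mean given the past. Passing from $k$ to $k-m_k$ clears the lowest nonzero binary digit of $k$. Hence the error of the estimator is
$$\xi_k:=v_k-\nabla F_{\delta_k}(w_k)=\sum_{j:\ j\le k<j+m_j}D_j.\tag{4}$$
This sum has at most $1+\log_2m\le\Lambda$ terms. Note also that $\delta_k$ changes by less than a factor of $2$ over any $m$ steps.

We measure noise by the Frobenius norm of its covariance, rather than by the trace. For an Itô integral $M=\int J_t\,dB_t\in\mathbb R^d$ over a bounded time interval, with $B$ a Brownian motion of any dimension, define
$$Q(M)=\int\|J_tJ_t^\top\|_F\,dt.$$
This quantity depends on the representation, which we always specify. For example, $M=\tau B_1$ has $\mathbf E\|M\|^2=\tau^2d$ but $Q(M)=\tau^2\sqrt d$.

We realize the samples of iteration $k$ as the normalized increments of one Brownian motion over $b_k$ equal parts of $[k,k+1]$. This is possible because $b_k$ is known at time $k$.

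**Lemma 3.1.** *Let $L=1$. Each $D_k$ is an Itô integral over $[k,k+1]$. With probability at least $1-2e^{-\Lambda}$,*
$$Q(D_k)\le C\sqrt\Lambda\,\delta_k^2/\beta,\qquad\|D_k\|\le C\Lambda\sqrt{\rho_k\delta_k/\beta}.\tag{5}$$

So a batch that is linear in $\rho_k$ controls $Q$, whereas controlling the variance would take a quadratic batch. The next theorem shows that controlling $Q$ is enough.

**Theorem 3.2.** *Let $L=1$, $0<q\le\delta$ and $\Lambda\ge1$. Let $z$ be a deterministic point and $M$ an Itô integral. Outside an event of probability at most $15e^{-\Lambda}$, the inequality $Q(M)\le q^2$ implies*
$$\|\nabla^2F_\delta(z+M)-\nabla^2F_\delta(z)\|\le3\sqrt\Lambda\,q/\delta,$$
$$\|\nabla F_\delta(z+M)-\nabla F_\delta(z)-\nabla^2F_\delta(z)M\|\le7\Lambda q^2/\delta,$$
$$\|M\|\le2\sqrt\Lambda\,d^{1/4}q.$$

Up to logarithms, the first two bounds are those that Lemma 2.1(a) gives for a displacement of length $q$. Here they hold for a displacement whose length can be $d^{1/4}q$.

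### 3.2 Convergence and Complexity Analyses

**Theorem 3.3.** *Let $F$ be $L$-smooth with a $\sigma$-regular path ending at $w_*$, and assume (W) or (C). With probability at least $1-p$, Algorithm 1 uses*
$$O(\kappa^5\sqrt d\,G\,\Lambda^5)$$
*evaluations of $\nabla F$ and returns a point with $\|w_K-w_*\|\le\sqrt{\varepsilon/L}$ and $F(w_K)\le F(w_*)+\varepsilon$. The evaluations form $K=O(\kappa^3\sqrt d\,G)$ parallel rounds. If the path consists of global minimizers, $w_K$ is $\varepsilon$-accurate.*

**Proof.** Dividing $F$ and $\varepsilon$ by $L$, we may assume $L=1$ and $\sigma=1/\kappa$. We split the error into a linear response to the noise, which may be large, and a remainder, which stays small.

*Step 1: a deterministic reference sequence.* Under (W), let $z_k=w^*_{\delta_k}$ for all $k$. Under (C), use this definition for $k\ge K_0$, and for $k<K_0$ let $z_k$ be the $k$th iterate of exact gradient descent on $F_{\delta_0}$ from $w_0$, with unit step. Put
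$$H_k=\nabla^2F_{\delta_k}(z_k),\qquad e_k=z_{k+1}-z_k+\nabla F_{\delta_k}(z_k).$$
In both cases $\|w_0-z_0\|\le\sigma\delta_0/4$ and $\|\nabla F_{\delta_0}(w_0)\|\le2\sqrt d\,\delta_0$. Moreover,
$$\sigma I\preceq H_k\preceq I,\qquad\|e_k\|\le\frac{\sigma^2\delta_k}{16},\qquad\nabla^2F_{\delta_k}\succeq\frac{15\sigma}{16}I\ \text{ on }[z_k,z_{k+1}].\tag{6}$$

On the path, (6) follows from (3), the choice of $c$ and Lemma 2.1(a). In the initial phase under (C), the Hessian bounds hold everywhere. The only nonzero $e_k$ in that phase is the last one, and its norm is at most $(1-\sigma)^{K_0}\cdot2\kappa\sqrt d\,\delta_0\le\sigma^2\delta_0/16$.

*Step 2: the linear response.* Define
$$\ell_0=0,\qquad \ell_{k+1}=(I-H_k)\ell_k-\xi_k.$$
By (4), $\ell_k=\sum_{j<k}W_{kj}D_j$ with deterministic matrices $W_{kj}$. Since $(1-\sigma)/c\le1-\sigma/2$,
$$\sum_j\|W_{kj}\|\delta_j\le2\Lambda\sum_{i<k}(1-\sigma)^{k-1-i}\delta_i\le C\Lambda\kappa\delta_k.$$

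For $t\in[0,1]$ let $\ell_{k,t}=(1-t)\ell_k+t\ell_{k+1}$, and define $z_{k,t}$ in the same way. The $D_j$ occupy disjoint time intervals, and $Q(WD_j)\le\|W\|^2Q(D_j)$. So $\ell_{k,t}$ is an Itô integral. If (5) holds at every iteration and $C_0$ is large enough, then
$$Q(\ell_{k,t})\le C\Lambda^{5/2}\kappa^2\delta_k^2/\beta\le q_k^2,\qquad q_k:=\frac{\sigma\delta_k}{50\sqrt\Lambda}.$$
Likewise $Q(\ell_K)\le q_K^2$.

For each fixed $k,t$, Theorem 3.2 then gives
$$\|\nabla^2F_{\delta_k}(z_{k,t}+\ell_{k,t})-\nabla^2F_{\delta_k}(z_{k,t})\|\le\sigma/16,\tag{7}$$
except on a further event of probability at most $15e^{-\Lambda}$. At $t=0$ it also gives
$$\|\nu_k\|\le\sigma^2\delta_k/16,\qquad\|\ell_k\|\le d^{1/4}\delta_k,\tag{8}$$
where $\nu_k=\nabla F_{\delta_k}(z_k+\ell_k)-\nabla F_{\delta_k}(z_k)-H_k\ell_k$.

By Fubini's theorem and Markov's inequality, the set of $t$ for which (7) fails has measure at most $\sigma/16$, except on a further event of probability at most $240\kappa e^{-\Lambda}$. Since $K\ge16\kappa$, all exceptional events together have probability at most
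$$(K+1)(17+240\kappa)e^{-\Lambda}\le p.$$
We exclude them from now on.

*Step 3: the remainder.* Let $r_k=w_k-z_k-\ell_k$. We claim that $\|r_k\|\le\sigma\delta_k/4$. This holds for $k=0$. Subtracting the recursions gives
$$r_{k+1}=(I-H_k-E_k)r_k-\nu_k-e_k,\qquad E_k=\int_0^1\nabla^2F_{\delta_k}(z_k+\ell_k+tr_k)\,dt-H_k.$$
By (7) at $t=0$, Lemma 2.1(a) and the induction hypothesis,
$$\|E_k\|\le\frac\sigma{16}+\frac{\|r_k\|}{2\delta_k}\le\frac\sigma4.$$
Using (6) and (8), we obtain
$$\|r_{k+1}\|\le\Big(1-\frac{3\sigma}4\Big)\frac{\sigma\delta_k}4+\frac{\sigma^2\delta_k}8=\Big(1-\frac\sigma4\Big)\frac{\sigma\delta_k}4\le\frac{\sigma\delta_{k+1}}4.$$
This proves the claim.

Since $\delta_K\le e^{-G}\delta_0$, inequalities (3) and (8) give
$$\|w_K-w_*\|\le\|r_K\|+\|\ell_K\|+\kappa\sqrt d\,\delta_K\le3\kappa\sqrt d\,\delta_K\le\sqrt\varepsilon.$$
The bound on $F(w_K)$ follows from smoothness and $\nabla F(w_*)=0$.

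*Step 4: the cost.* The algorithm uses at most $3K+2\beta P$ gradients, where $P=\sum_{k<K}\rho_k/\delta_k$. To bound $P$ we bound the length of the trajectory.

Let $\bar H_k$ be the average of $\nabla^2F_{\delta_k}$ over the segment $[w_k,w_{k+1}]$. Where (7) holds, (6) and Step 3 show that this Hessian is at least $(\frac{15}{16}-\frac1{16}-\frac14)\sigma I$. On the rest of the segment, a fraction of at most $\sigma/16$, it is at least $-I$. Hence $\frac\sigma2I\preceq\bar H_k\preceq I$.

Because $w_{k+1}-w_k=-v_k$, we have
$$v_{k+1}=(I-\bar H_k)v_k+(\nabla F_{\delta_{k+1}}-\nabla F_{\delta_k})(w_{k+1})+\xi_{k+1}-\xi_k.$$
Take norms, divide by $\delta_{k+1}$ and sum, using (2) and $(1-\sigma/2)/c\le1-\sigma/4$. Each $D_j$ enters the sum (4) once and leaves it at most once, within $m$ steps. Therefore
$$\sum_{k<K}\frac{\|v_k\|}{\delta_k}\le C\kappa\Big(\sqrt d\,G+\sum_{j<K}\frac{\|D_j\|}{\delta_j}\Big)\le C\kappa\Big(\sqrt d\,G+\Lambda\sqrt{KP/\beta}\Big).$$
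The last inequality uses (5) and Cauchy–Schwarz.

There are $O(G)$ iterations with $m_k=m$, and each contributes $\sqrt d$ to $P$. For every other $k$,
$$\rho_k\le\sum_{k-m_k\le i<k}\big(\|v_i\|+\sqrt d\,(\delta_i-\delta_{i+1})\big),$$
and each $i$ lies in at most $\Lambda$ of these intervals. Thus
$$P\le C\Lambda\kappa\big(\sqrt d\,G+\Lambda\sqrt{KP/\beta}\big).$$
Solving for $P$ and using $K\le C\kappa^3\sqrt d\,G$ gives
$$P\le C\Lambda\kappa\sqrt d\,G+C\Lambda^4\kappa^2K/\beta\le C\Lambda\kappa\sqrt d\,G.$$
Substituting into $3K+2\beta P$ completes the proof. ∎

## 4 Lower Bound for All Local Algorithms

An oracle is *local* if its answer at $w$ is the same for any two functions that agree near $w$. It may, for example, return the value and all existing derivatives. In each *round* an algorithm submits a batch of queries, chosen using the answers from earlier rounds.

**Theorem 4.1.** *There are absolute constants $L_0,d_0,c_1>0$ with the following property. For $d\ge d_0$, $2\le N\le e^{c_1d}$ and $0<\varepsilon\le d^{-2}$, there is a random $L_0$-smooth function $F$ on $\mathbb R^d$ such that:*

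1. *Every $F_\delta$ has a unique global minimizer. These minimizers form a $\frac12$-regular path, and (C) holds with $w_0=0$ and $\delta_0=1$.*
2. *A randomized algorithm that makes at most $N$ local queries, in at most $c_1\sqrt{d/\log N}\,\log(1/\varepsilon)$ rounds, outputs an $\varepsilon$-accurate point with probability at most $1/4$.*

We split the variable as $w=(x,y)$, with $x$ of low dimension. Smoothing at $y=0$ concentrates $\|y\|$ near $\delta\sqrt d$, with relative error about $1/\sqrt d$. So $F$ can use $\|y\|$ as a clock that reads the current smoothing level. We let a narrow well in $x$ make one random turn at each tick.

**Construction.** Let $\alpha\geq2$ be a large absolute constant, and put
$$s=\lceil\log_2(8N)\rceil,\qquad d'=d-s,\qquad\theta=\alpha\sqrt{s/d'},\qquad T=\Big\lfloor\frac1{2\theta}\log\frac{\theta^2}{4\varepsilon}\Big\rfloor-1.$$
Choose $c_1$ small and $d_0$ large, so that $d'\ge d/2$ and $\theta\le1/10$. Since $\theta^2/(4\varepsilon)\ge\varepsilon^{-1/2}$, we may also ensure that
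$$T-1\ge\frac{\log(1/\varepsilon)}{8\theta}\ge c_1\sqrt{d/\log N}\,\log(1/\varepsilon).\tag{9}$$

Fix two smooth nondecreasing functions $\chi$ and $\phi$. The first equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The second satisfies $\phi(r)=r^2/2-1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$.

By a volume argument, the unit ball of $\mathbb R^s$ contains $2^s$ points at mutual distance at least $1/2$. Draw $\omega_1,\dots,\omega_T$ independently and uniformly from these points. Define
$$\zeta(t)=t-\int_{-\infty}^t\chi(\tau-T)\,d\tau,\qquad R(t)=\theta e^{-\theta\zeta(t)},\qquad\gamma(t)=\sum_{j=1}^T10R(j)\,\chi(t-j+1)\,\omega_j.$$
The radius $R$ is nonincreasing, and the center satisfies $\|\gamma\|\le10$. Both are constant for $t\ge T+1$, with values $R_\infty$ and $\gamma_\infty$. Also $R_\infty^2\ge\theta^2e^{-2\theta(T+1)}\ge4\varepsilon$.

For $w=(x,y)\in\mathbb R^s\times\mathbb R^{d'}$ let $t=\theta^{-1}\log(1/\|y\|)$, with $t=\infty$ at $y=0$. Set
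$$\Psi(w)=R(t)^2\,\phi\Big(\frac{\|x-\gamma(t)\|}{R(t)}\Big),\qquad F(w)=L_1\|y\|^2+4L_1(\|w\|-12)_+^2+\Psi(w).$$
This has the form (1), with a known convex part.

**Lemma 4.2.** *For suitable absolute constants $L_1$ and $\alpha$, the function $F$ is $11L_1$-smooth and satisfies part 1 of Theorem 4.1. Every $\varepsilon$-accurate point $(x,y)$ has $\|x-\gamma_\infty\|\le R_\infty$.*

**Proof of Theorem 4.1.** It remains to prove part 2. Fix the algorithm's random seed. By (9) it uses at most $T-1$ rounds. If its output is $(x,y)$, add $(x,0)$ as a query in round $T$.

Say that a query in round $j$ *hits* if $t\ge j$ and $\|x-\gamma(t)\|\le2R(t)$. By Lemma 4.2, success requires a hit.

If a query in round $j$ does not hit, its answer is determined by $\omega_1,\dots,\omega_j$. Indeed, if $t<j$, then near the query $\Psi$ depends only on these vectors. If $t\ge j$, then $\Psi$ vanishes near the query.

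Simulate the algorithm by answering every query as if it did not hit. Stop the simulation if it is undefined or would exceed $N+1$ queries. The real and simulated queries agree up to and including the round of the first hit. The simulated queries of round $j$ depend only on $\omega_1,\dots,\omega_{j-1}$.

Condition on all $\omega_i$ with $i\ne j$. For $t\ge j$, the center $\gamma(t)$ is $10R(j)\omega_j$ plus a fixed vector, and $R(t)\le R(j)$. A given simulated query of round $j$ therefore hits only if $\omega_j$ lies in a fixed ball of radius $1/5$. Such a ball contains at most one of the $2^s$ possible values. Summing over queries, the probability of a hit is at most $(N+1)2^{-s}\le1/4$. ∎

Taking $N=\sqrt d\log(1/\varepsilon)$ and combining with Theorem 3.3 determines the complexity.

**Corollary 4.3.** *Let $d\ge d_0$, $\varepsilon\le d^{-2}$ and $N=\sqrt d\log(1/\varepsilon)\le e^{c_1d}$. Consider all $L_0$-smooth functions satisfying part 1 of Theorem 4.1. The worst-case number of queries needed to find an $\varepsilon$-accurate point with probability $2/3$ lies between $\Omega(N/\sqrt{\log N})$ and $O(N\log^5N)$. The upper bound uses only gradients, and the lower bound holds for every local oracle.*

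Theorem 4.1 also explains the advice in [1] to enlarge the shrink factor. Suppose a method reduces $\delta$ from $1$ to $\varepsilon^{O(1)}$, spending a bounded number of rounds at each level and $N$ queries overall. To succeed on this class it must have $1-c=O(\sqrt{(\log N)/d})$.

## 5 Extensions

**Finite sums.** Suppose that $F=\frac1n\sum_{i=1}^nF^{(i)}$, where each component is $L$-smooth and possibly nonconvex. Only the average needs a regular path.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.3, its accuracy guarantee is attained with $\tilde O\big((n+\kappa^3\sqrt{nd}+\kappa^5\sqrt d)\,G\big)$ component gradients.*

**Proof.** In Step 3 of Algorithm 1, use one component for both gradients in each summand. Choose the cheaper of two sampling rules.

The first rule rounds $b_k$ up to a multiple of $n$ and uses each component equally often. The proof of Lemma 3.1 applies unchanged, because it does not need identically distributed summands.

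The second rule adds $\lceil\beta\Lambda^3\rho_k^2/\delta_k^2\rceil$ to $b_k$ and draws the indices independently and uniformly. Generate them from one extra Brownian coordinate. By the martingale representation theorem, each centered summand is an Itô integral $M=\int J\,dB$. As in Appendix B, $\|M\|_{L^r}\le C\sqrt r\rho_k$ for $r\ge2$. Burkholder's inequality in Hilbert space [17] states that
$$\Big\|\Big(\int\|J\|_F^2\,dt\Big)^{1/2}\Big\|_{L^r}\le(r-1)\|M\|_{L^r}.$$
Since $\|JJ^\top\|_F\le\|J\|_F^2$, taking $r=2\Lambda$ gives $\|Q(D_k)\|_{L^\Lambda}\le C\Lambda^3\rho_k^2/b_k\le C\delta_k^2/\beta$. The bound on $\|D_k\|$ is proved as before.

So (5) holds under either rule, and the proof of Theorem 3.3 applies. The cheaper batch has size at most
$$2+\beta\frac{\rho_k}{\delta_k}+\min\Big\{n,\ \beta\Lambda^3\frac{\rho_k^2}{\delta_k^2}\Big\}\le2+\big(\beta+\sqrt{n\beta\Lambda^3}\big)\frac{\rho_k}{\delta_k}.$$
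Sum over $k$ using $P\le C\Lambda\kappa\sqrt d\,G$, and add the $O(G)$ full gradients of Step 1. ∎

## 6 Discussion

For a smooth objective and a fixed condition number, following a nondegenerate Gaussian smoothing path costs $\sqrt d\log(1/\varepsilon)$ queries, up to logarithmic factors. This answers both questions of [1] in the Gaussian setting. Convergence does not need niceness with fixed parameters, and on the larger class no higher-order method improves the rate in $d$ and $\varepsilon$ by more than those factors. In the worst case, computing the smoothing adds only logarithmic overhead to the unavoidable number of rounds.

Two questions remain:

- What is the optimal dependence on $\kappa$? We do not claim that $\kappa^5$, or the finite-sum term $\sqrt{nd}$, is sharp.
- Does Theorem 3.2 have an analogue for smoothing over a ball?

## References

[1] L. Chen, S. Zhou, Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727, 2017.

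[2] E. Hazan, K. Y. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. ICML, 2016.

[3] A. Blake, A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[4] Z. Wu. The effective energy transformation scheme as a special continuation approach to global optimization with application to molecular conformation. *SIAM J. Optim.* 6, 1996.

[5] H. Mobahi, J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. AAAI, 2015.

[6] N. Sato, H. Iiduka. Using stochastic gradient descent to smooth nonconvex functions: analysis of implicit graduated optimization. arXiv:2311.08745, 2023.

[7] H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.

[8] Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

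[9] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[10] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[11] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.

[12] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

[13] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[14] A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

[15] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11, 1983.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

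[17] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

## Appendix A. Proof of Lemma 2.1

The matrix $H=\nabla^2F(w+\delta u)$ exists almost surely, is symmetric, and has $\|H\|\le1$. Differentiating the Gaussian density in $\nabla^2F_\delta(w)=\mathbf EH$ gives
$$A_i=\delta^{-1}\mathbf E[Hu_i],\qquad\partial_{ijkl}F_\delta(w)=\delta^{-2}\mathbf E[H_{ik}(u_ju_l-\mathbf 1_{j=l})].$$

(a) The $u_i$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\sum_i\|A_iv\|^2\le\delta^{-2}\mathbf E\|Hv\|^2\le\|v\|^2/\delta^2.\tag{10}$$
By symmetry of third derivatives, $A_iv$ is the $i$th column of $\sum_jv_jA_j$. This proves the first bound. The second follows by duality, since
$$\Big\langle v,\sum_{ij}S_{ij}\partial_{ij}\nabla F_\delta\Big\rangle=\Big\langle S,\sum_kv_kA_k\Big\rangle.$$

(b) For symmetric $S'$,
$$\sum_{ijkl}S_{ij}S'_{kl}\,\partial_{ijkl}F_\delta=\delta^{-2}\mathbf E\big[(Su)^\top H(S'u)-\langle S,HS'\rangle\big]\le2\|S\|_F\|S'\|_F/\delta^2$$
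by Cauchy–Schwarz. Take the supremum over $\|S'\|_F\le1$.

(c) Symmetry of third derivatives gives $\sum_{ij}S_{ij}A_iA_j=\sum_kA_kSA_k$. For symmetric $S'$,
$$\sum_k\operatorname{tr}(A_kSA_kS')\le\Big(\sum_k\|A_kS\|_F^2\Big)^{1/2}\Big(\sum_k\|A_kS'\|_F^2\Big)^{1/2}\le\|S\|_F\|S'\|_F/\delta^2,$$
where we applied (10) to the columns of $S$ and $S'$. ∎

## Appendix B. Proof of Lemma 3.1

Condition on the past at time $k$, and let
$$\psi(u)=\nabla F(w_k+\delta_ku)-\nabla F(\tilde w+\tilde\delta u).$$
This map is $3\delta_k$-Lipschitz, and $\|\psi(u)\|\le\rho_k\max\{1,\|u\|/\sqrt d\}$. Hence $\|\psi(u)\|_{L^r}\le C\sqrt r\rho_k$ for $r\ge2$.

Rescaling time does not change $Q$, so consider one sample $u=B_1$. Itô's formula for the martingale $\mathbf E[\psi(B_1)\mid B_t]$ gives $\psi(B_1)-\mathbf E\psi=\int_0^1J_t\,dB_t$, where
$$J_t=\mathbf E[\nabla\psi(B_1)\mid B_t]=\frac{\mathbf E[\psi(B_1)(B_1-B_t)^\top\mid B_t]}{1-t}.$$
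The first expression shows that $\|J_t\|\le3\delta_k$. The second, with Bessel's inequality, shows that
$$\|J_t\|_F^2\le\frac{\mathbf E[\|\psi(B_1)\|^2\mid B_t]}{1-t}.$$
Now $\|JJ^\top\|_F\le\|J\|\|J\|_F$ and $\int_0^1(1-t)^{-1/2}dt=2$. By the Minkowski and Jensen inequalities,
$$\|Q(\psi(B_1)-\mathbf E\psi)\|_{L^\Lambda}\le6\delta_k\|\psi(u)\|_{L^\Lambda}\le C\sqrt\Lambda\,\delta_k\rho_k.$$
The quantity $Q(D_k)$ is $b_k^{-2}$ times a sum of $b_k$ such terms. So its $L^\Lambda$ norm is at most $C\sqrt\Lambda\,\delta_k\rho_k/b_k$.

For independent vectors $\psi_1,\dots,\psi_b$ in a Hilbert space and $r\ge2$, symmetrization and the Khintchine–Kahane inequality give
$$\Big\|\sum_i(\psi_i-\mathbf E\psi_i)\Big\|_{L^r}\le C\sqrt{rb}\,\max_i\|\psi_i\|_{L^r}.$$
Thus $\|D_k\|_{L^\Lambda}\le C\Lambda\rho_k/\sqrt{b_k}$.

A nonnegative random variable exceeds $e$ times its $L^\Lambda$ norm with probability at most $e^{-\Lambda}$. Since $b_k\ge\beta\rho_k/\delta_k$, both bounds in (5) follow. ∎

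## Appendix C. Proof of Theorem 3.2

We need a maximal inequality of the type known for 2-smooth spaces [16], and include its proof.

**Lemma C.1.** *Let $X_t=\sum_a\int_0^tY_a\,dB^a$. If the $Y_a$ are vectors, put $g(X)=\|X\|^4$ and $\dot V=\sum_a\|Y_a\|^2$. If they are symmetric matrices, put $g(X)=\operatorname{tr}X^4$ and $\dot V=\|\sum_aY_a^2\|_F$. Suppose that $V_t=\int_0^t\dot V\le v$ always, where $v>0$. Then*
$$\Pr\Big(\sup_tg(X_t)^{1/4}>2\sqrt{\Lambda v}\Big)\le5e^{-\Lambda}.$$

**Proof.** In both cases
$$\sum_aD^2g[Y_a,Y_a]\le12g^{1/2}\dot V,\qquad\sum_a(Dg[Y_a])^2\le16g^{3/2}\dot V.$$
For vectors this is direct. For matrices it follows from the three bounds
$$D^2g[Y,Y]=8\operatorname{tr}X^2Y^2+4\operatorname{tr}(XY)^2\le12\operatorname{tr}X^2Y^2,$$
$$(\operatorname{tr}X^3Y)^2\le g\operatorname{tr}X^2Y^2,\qquad\sum_a\operatorname{tr}X^2Y_a^2\le g^{1/2}\dot V.$$

By Itô's formula, $Z=(v^2+g(X))^{1/2}$ has drift at most $3\dot V$ and quadratic variation rate at most $4Z\dot V$. A second application shows that
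$$U=(1+V/v)^{-3/2}\exp\frac Z{2(v+V)}$$
has nonpositive drift. So $U$ is a nonnegative supermartingale, with $U_0=e^{1/2}$. Since $U\ge2^{-3/2}\exp(g^{1/2}/(4v))$, the maximal inequality for supermartingales bounds the probability by $2^{3/2}e^{1/2}e^{-\Lambda}\le5e^{-\Lambda}$. ∎

Now we prove the theorem. Let $M_t$ be the running integral and $S_t=J_tJ_t^\top$. Stop $M_t$ when $\int\|S_t\|_F\,dt$ reaches $q^2$. This does not change $M$ on the event $Q(M)\le q^2$.

Put $\Delta_t=\nabla^2F_\delta(z+M_t)-\nabla^2F_\delta(z)$. With derivatives taken at $z+M_t$, Itô's formula gives
$$d\Delta=\sum_aY_a\,dB^a+\frac12\sum_{ij}S_{ij}\partial_{ij}\nabla^2F_\delta\,dt,\qquad Y_a=\sum_iJ_{ia}A_i.$$
By Lemma 2.1(c), $\|\sum_aY_a^2\|_F\le\|S\|_F/\delta^2$. By Lemma 2.1(b), the integrated drift has Frobenius norm at most $q^2/\delta^2\le q/\delta$. Lemma C.1 with $v=q^2/\delta^2$ therefore shows that, with probability at least $1-5e^{-\Lambda}$,
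$$\sup_t\|\Delta_t\|_4\le3\sqrt\Lambda\,q/\delta.\tag{11}$$
This gives the first bound.

Next, Itô's formula gives
$$\nabla F_\delta(z+M)-\nabla F_\delta(z)-\nabla^2F_\delta(z)M=\int\Delta_tJ_t\,dB_t+\frac12\int\sum_{ij}S_{ij}\partial_{ij}\nabla F_\delta\,dt.$$
By Lemma 2.1(a), the last term has norm at most $q^2/(2\delta)$. For the first term, note that
$$\|\Delta J\|_F^2=\operatorname{tr}(\Delta^2S)\le\|\Delta\|_4^2\,\|S\|_F.$$
Stop this integral when the bound in (11) first fails, and apply Lemma C.1 with $v=9\Lambda q^4/\delta^2$. Its norm is at most $6\Lambda q^2/\delta$, except with probability $5e^{-\Lambda}$. This gives the second bound.

Finally, $\|J\|_F^2=\operatorname{tr}S\le\sqrt d\,\|S\|_F$. Lemma C.1 applied to $M_t$ with $v=\sqrt d\,q^2$ gives the third bound. ∎

## Appendix D. Proof of Lemma 4.2

In this proof the constants $C$ do not depend on $\alpha$.

*Smoothness.* The function $\Gamma(x,R)=R^2\phi(\|x\|/R)$ satisfies $\|\nabla\Gamma\|\le CR$ and $\|\nabla^2\Gamma\|\le C$, jointly in $(x,R)$ for $R>0$. The first two derivatives of $R(t)$ and $\gamma(t)$ have norm at most $CR(t)$.

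For $t\le T+1$ we have $R\le2\theta\|y\|$, so $\|\nabla_yt\|\le2/R$ and $\|\nabla_y^2t\|\le4/R^2$. For larger $t$, both $R$ and $\gamma$ are constant. Hence, as functions of $y$, they are $C$-Lipschitz with second derivatives at most $C/R$.

The chain rule gives $\|\nabla^2\Psi\|\le L_1$ for an absolute constant $L_1\ge1$, which we use in the definition of $F$. The function $\Theta(w)=(\|w\|-12)_+^2$ is convex and $2$-smooth. So $F$ is $11L_1$-smooth.

*Reduction to $y=0$.* For every $\delta\ge0$, the function $F_\delta$ is even and $L_1$-strongly convex in $y$. For each $x$ it is therefore minimized only at $y=0$. For $\delta>0$ its Hessian at $(x,0)$ is block diagonal.

*The path.* Fix $\delta>0$, and let $\bar R,\bar\gamma$ be the values of $R,\gamma$ at $\|y\|=\delta\sqrt{d'}$. Since $R\ge\theta\|y\|$, we have $\bar R\ge\alpha\delta\sqrt s$. Write $u=(u_x,u_y)$ and put
$$X=\delta\big(\|u_x\|+\big|\|u_y\|-\sqrt{d'}\big|\big).$$
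Because $\mathbf E(\|u_y\|-\sqrt{d'})^2\le2$, we have $\mathbf EX^2\le6s\delta^2\le6\bar R^2/\alpha^2$.

At the point $(x,0)+\delta u$, the arguments of $\Gamma$ differ from $(x-\bar\gamma,\bar R)$ by at most $CX$. Thus, uniformly in $x$,
$$|\Psi_\delta(x,0)-\Gamma(x-\bar\gamma,\bar R)|\le C\,\mathbf E[X(\bar R+X)]\le C\bar R^2/\alpha.$$

We also have $\Theta_\delta(\bar\gamma,0)\le\min\Theta_\delta+2\delta^2$. Indeed, if $\delta\sqrt{d'}\ge1$, then $\bar\gamma=0$, and the origin minimizes the even convex function $\Theta_\delta$. Otherwise $\delta\sqrt d\le2$, and $\|\bar\gamma\|\le10$ gives $\Theta_\delta(\bar\gamma,0)\le\delta^2\mathbf E(\|u\|-\sqrt d)^2\le2\delta^2$.

Combining these bounds, for $\|x-\bar\gamma\|\ge\bar R/2$ and large $\alpha$,
$$F_\delta(x,0)-F_\delta(\bar\gamma,0)\ge\bar R^2/8-C\bar R^2/\alpha>0.$$
So the global minimum is attained, and only inside the ball $\|x-\bar\gamma\|<\bar R/2$.

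For $x$ in this ball, Markov's inequality shows that $(x,0)+\delta u$ lies in the quadratic part of the well with probability at least $1-C/\alpha^2$. There $\nabla^2_{xx}\Psi=I$, and elsewhere $\nabla^2_{xx}\Psi\succeq-L_1I$. Since $\Theta$ is convex, $\nabla^2_{xx}F_\delta(x,0)\succeq\frac12I$ throughout the ball when $\alpha$ is large.

The global minimizer is therefore unique, and the full Hessian there is at least $\frac12I$. The minimizers are locally bounded in $\delta$, and $F_\delta(w)$ is jointly continuous. By uniqueness they form a continuous path.

*The endpoint.* We have $F(x,y)\ge F(x,0)\ge\Gamma(x-\gamma_\infty,R_\infty)$ and $F(\gamma_\infty,0)=-R_\infty^2$. So $w_*=(\gamma_\infty,0)$. If $\|x-\gamma_\infty\|>R_\infty$, then $F(x,y)-F(w_*)\ge R_\infty^2/2>\varepsilon$.

*Condition (C).* Where $\|w\|\ge24$, we have $\nabla^2\Theta\succeq I$. For large $d$, every ball of radius $24$ has standard Gaussian measure at most $1/2$. Hence $\nabla^2F_1\succeq(2L_1-L_1)I\succeq I$ everywhere. Finally, with $L_0=11L_1$ and $d\ge100$,
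$$\|\nabla F(0)\|\le L_0\|w_*\|\le10L_0\le L_0\sqrt d.\qquad∎$$
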